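# Model Detection for Longitudinal Additive Models: A Short Proof under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Xue (2014) detect the zero and linear components of a longitudinal additive model by adding two SCAD penalties to a spline-based quadratic inference function (QIF). We give a short proof of their main result: some local minimizer has the optimal rate and, with probability tending to one, the correct structure. The estimator, the range of tuning parameters and the conclusions are unchanged. We assume their design and smoothness conditions, conditionally centered errors of bounded conditional variance, an error moment of order $2+1/r$ for smoothness $r$, and nondegenerate estimating functions. The last two conditions correct the published hypotheses: counterexamples show that the result is false if the exponent is lowered or nondegeneracy is dropped. The proof needs no derivative of the QIF and no preliminary estimator.

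**Keywords:** Additive Model, Model Detection, Quadratic Inference Function, SCAD Penalty, Exact Penalization

## 1. Introduction

Repeated measurements on a subject are correlated, and their joint law is seldom known. The additive model [1] specifies only their mean:

$$Y_{ij}=\eta(X_{ij})+e_{ij},\qquad \eta(x)=\mu_0+\sum_{l=1}^d\eta_l\big(x^{(l)}\big). \tag{1}$$

Here $i\le n$ indexes subjects and $j\le m$ indexes visits. Model detection is the task of deciding which of the $\eta_l$ vanish, which are linear and which are nonlinear.

Several authors have studied this problem and its neighbors. [2] introduced the QIF, which uses within-subject correlation without estimating it. [3] combined it with splines to select additive components, and [4] allowed the number of covariates to diverge. [5] identified linear components by shrinkage for independent data. Wu and Xue [6] applied SCAD penalties [7] to each component and to its second derivative, and asserted that the penalized QIF recovers the true structure. This is their Theorem 2, which concerns the local minimizer of their Theorem 1.

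The proof in [6], the only one we know, first treats the unpenalized estimator and then expands the QIF to second order. The weight matrix depends on the parameter and has growing dimension, so the gradient and Hessian must themselves be approximated. For this step [6] refers to [2] and to a supplementary lemma. The related analysis in [4] also goes through both derivatives. In addition, [6] assigns to the second derivative of a fitted spline the convergence rate of the spline itself, which does not follow.

This paper makes two contributions. 1) Under conditions (A1)–(A4) below, we prove both theorems without any of these steps. The square root of the QIF is a supremum of scalar ratios, and hence is Lipschitz near the truth. Each theorem then follows by comparing the minimizer with one other point. 2) We show that the result is false under the hypotheses printed in [6], and that our two corrections, a moment of order $2+1/r$ and nondegeneracy, cannot be deleted.

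The ingredients have precedents. The QIF is a continuously updated moment criterion [8], whose variational and projection forms are known [9] [10]. Comparison with a projection onto the true model appears in [5]–[7]. We use it in the form of the exact penalty principle [11]: a penalty steeper than the Lipschitz constant of the loss enforces a constraint exactly.

Section 2 defines the estimator and states the theorems. Section 3 gives examples and counterexamples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology and Asymptotic Properties

### 2.1. The Doubly Penalized Spline Estimator

As in [6], $d$ and $m$ are fixed, and the subjects $(X_i,Y_i,e_i)$ are independent copies of $(X,Y,e)$, with $X_{ij}\in[0,1]^d$. A function of the $l$th covariate is *centered* if it has mean zero under $\nu_l$, the average over $j$ of the laws of $X^{(l)}_{ij}$. Each $\eta_l$ is centered.

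Let $\mathcal G$ consist of the functions $f=\mu+\sum_l f_l$ in which each $f_l$ is a centered spline on $K$ equal subintervals of $[0,1]$. We also write $f$ for the random vector $f(X)\in\mathbb R^m$ of its values at a subject's visits. Put

$$\|f\|=|\mu|+\sum_l\|f_l\|_2,$$

where $\|\cdot\|_2$ is the norm of $L^2[0,1]$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbb P_n$ for the average over subjects. Let $\|Z\|_n^2=\mathbb P_n|Z|^2$ and $\|Z\|_P^2=E|Z|^2$.

Fix symmetric $m\times m$ matrices $M_0=I,M_1,\dots,M_q$. Let $A=A(X)$ be a known diagonal matrix of working variances, bounded away from zero and infinity, and put $W_k=A^{-1/2}M_kA^{-1/2}$. Let $B$ be a subject's design matrix for a basis of $\mathcal G$. The score $g(f)$ stacks the vectors $B^{\mathrm T}W_k(Y-f)$, $0\le k\le q$, and the QIF is

$$Q_n(f)=n\,\{\mathbb P_ng(f)\}^{\mathrm T}C_n(f)^{-1}\{\mathbb P_ng(f)\},\qquad C_n(f)=\mathbb P_n\,g(f)g(f)^{\mathrm T}.$$

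If $C_n(f)$ is singular we use its Moore–Penrose inverse, as in [12]. The penalized criterion is

$$L_n(f)=Q_n(f)+n\sum_{l=1}^d p_{\lambda_1}(\|f_l\|_2)+n\sum_{l=1}^d p_{\lambda_2}(\|f_l''\|_2). \tag{2}$$

The SCAD penalty $p_\lambda(t)$ is continuous and nondecreasing, equals $\lambda t$ on $[0,\lambda]$, and is constant on $[a\lambda,\infty)$ for a fixed $a$. We use nothing else about it.

Define the space of *instruments*

$$\mathcal H=\Big\{\sum_{k=0}^qW_ku_k(X):u_0,\dots,u_q\in\mathcal G\Big\},$$

identifying instruments that agree almost surely. Its dimension is $O(K)$.

Let $\Gamma$ have rows $g_i(f)^{\mathrm T}$. Then $Q_n(f)=\mathbf 1^{\mathrm T}\Gamma(\Gamma^{\mathrm T}\Gamma)^{-1}\Gamma^{\mathrm T}\mathbf 1$ is the squared length of the projection of $\mathbf 1\in\mathbb R^n$ onto the column space of $\Gamma$. That space consists of the sample vectors of $h^{\mathrm T}(Y-f)$, $h\in\mathcal H$. Hence, with $0/0=0$,

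$$R(f):=\sqrt{Q_n(f)/n}=\sup_{h\in\mathcal H,\ \|h\|_P=1}\ \frac{\mathbb P_n\,h^{\mathrm T}(Y-f)}{\|h^{\mathrm T}(Y-f)\|_n}. \tag{3}$$

### 2.2. Asymptotic Properties

Order the components so that $\eta_l$ is nonlinear for $l\le d_1$, linear and nonzero for $d_1<l\le s$, and zero for $l>s$. Put $\rho_n=n^{-r/(2r+1)}$. The letter $C$ denotes constants independent of $n$. Our conditions are:

**(A1)** Each $X_{ij}$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.

**(A2)** $E(e\mid X)=0$, $E(|e|^2\mid X)\le C$ and $E|e|^{2+1/r}<\infty$.

**(A3)** Each $\eta_l$ belongs to $C^r[0,1]$, where $r\ge2$. The spline degree is fixed and at least $\max(2,r-1)$, and $K\asymp n^{1/(2r+1)}$.

**(A4)** Every $h\in\mathcal H$ satisfies $\|h\|_P\le C\|h^{\mathrm T}e\|_P$ and $|h|\le C\sqrt K\,\|h\|_P$ almost surely.

Conditions (A1) and (A3) are those of [6], with the spline degree and the order of $K$ made explicit. The first two parts of (A2) express the mean and variance assumptions of [6]. We condition on all of a subject's covariates, as in [4], because otherwise the scores need not have mean zero [13].

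There are two substantive changes. First, [6] asks for a moment of order $2+\delta$ with an arbitrary $\delta>0$. Second, its proof treats $C_n^{-1}$ as bounded, which its conditions do not ensure. Condition (A4) supplies what is needed, and is weaker than the usual lower bound on the eigenvalues of the score covariance. Section 3 shows that the result fails if either change is omitted.

**Theorem 1.** *Assume (A1)–(A4) and $\lambda_1,\lambda_2\to0$. With probability tending to one, $L_n$ has a local minimizer $\hat f=\hat\mu+\sum_l\hat f_l$ in $\mathcal G$, and it satisfies*

$$|\hat\mu-\mu_0|=O_p(\rho_n),\qquad \max_{l\le d}\frac1n\sum_{i=1}^n\sum_{j=1}^m\big\{\hat f_l(X_{ij}^{(l)})-\eta_l(X_{ij}^{(l)})\big\}^2=O_p(\rho_n^2).$$

This requires no lower bound on the tuning parameters. Once they dominate the estimation error, the same minimizer finds the true structure.

**Theorem 2.** *Assume in addition that $\min(\lambda_1,\lambda_2)/\rho_n\to\infty$. With probability tending to one, the minimizer constructed for Theorem 1 satisfies:*

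*a) $\hat f_l\equiv0$ for $l>s$;*

*b) $\hat f_l$ is linear and nonzero for $d_1<l\le s$;*

*c) $\hat f_l$ is nonlinear for $l\le d_1$.*

## 3. Examples and Counterexamples

Given (A1)–(A3), condition (A4) holds in each of the following cases. The verifications use the elementary spline bounds (4) of the Appendix.

1) *The eigenvalues of $E\,g(\eta)g(\eta)^{\mathrm T}$, in an $L^2$-orthonormal basis of $\mathcal G$, are bounded away from zero.* For $h=\sum W_ku_k$ this gives $\sum\|u_k\|\le C\|h^{\mathrm T}e\|_P\le C\|h\|_P$. Both $\|h\|_P$ and $|h|/\sqrt K$ are at most $C\sum\|u_k\|$.

2) *$\operatorname{Var}(e\mid X)\ge C^{-1}I$ and $q=0$.* Here $h=A^{-1}u$, so (4) applies directly.

3) *$\operatorname{Var}(e\mid X)\ge C^{-1}I$, $A$ is constant, and the coordinates of $X$ have a joint density bounded away from zero on the unit cube*, each time-invariant covariate being counted once. Every entry of $h$ is an additive spline in these coordinates, so $|h|^2\le CK\int|h|^2\le CK\|h\|_P^2$.

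The third case allows arbitrary $M_k$. It includes the exchangeable choice $A=I$, $M_1=\mathbf 1\mathbf 1^{\mathrm T}-I$, for which the two intercept scores are proportional and $C_n$ is always singular.

For the counterexamples take $m=2$, $d=1$, $q=0$, $A=2I$ and $\eta\equiv0$. Let $U$ be uniform on $(0,1)$ and put $V=\min(U,1-U)$. Let $\sigma,\tau$ be independent symmetric signs, independent of $(U,b)$, and set

$$X=(U,1-U),\qquad Y=e=(\alpha+\beta,\ \alpha-\beta)^{\mathrm T},\qquad \alpha=\sigma\sqrt{2-E(b^2\mid U)},\qquad \beta=\tau b.$$

The positive variable $b$ is chosen in one of two ways.

**Model I.** Take $b=\exp(-1/V)$. The errors are bounded, so (A2) holds.

**Model II.** Given $0<\delta<1/r$, fix $\gamma\in(2r,2/\delta)$. Conditionally on $U$, let $b=\exp(-1/V)$ with probability $1-V^\gamma$. Otherwise let $b$ take the value, at most $V^{-\gamma/2}$, that makes $E(b^2\mid U)=1$. Then $\operatorname{Var}(e\mid X)=2I$, so (A4) holds. Also $Eb^{2+\delta}\le1+EV^{-\gamma\delta/2}<\infty$.

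Both models have uniform marginal designs, conditionally centered errors of conditional variance 2, and a positive definite $Eee^{\mathrm T}$. They therefore meet the hypotheses of [6]. Its fourth condition only names the expected Jacobian, and its fifth is automatic because $M_0=I$.

**Proposition 1.** *In either model, choose the splines as in (A3) and any $\lambda_1,\lambda_2\in[0,1]$. With probability at least $3/16-o(1)$, no constant function $c$ with $|c|\le K/\sqrt n$ is a local minimizer of $L_n$.*

Since $\rho_n=o(K/\sqrt n)$, no local minimizer in these models satisfies the conclusions of both theorems. Thus (A4) cannot be deleted, and the exponent in (A2) cannot be lowered.

## 4. Concluding Remark

Under (A1)–(A4), the rate and the selection property both follow from three bounds on $\sqrt{Q_n/n}$: it is small at a spline approximation of the truth, it grows away from that point, and it is Lipschitz nearby. We have not treated the separate claim in [6] about tuning by an information criterion, which is not explicitly defined there. A natural next question is whether the argument extends to nonlinear link functions.

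## Appendix: Proofs of Theorems

We abbreviate "with probability tending to one" to w.h.p. Note that $\rho_n\asymp\sqrt{K/n}\asymp K^{-r}=o(1/K)$. We use three standard facts about splines.

First (compare [14]),

$$\|u\|_P\asymp\|u\|,\qquad \|u\|_\infty\le C\sqrt K\,\|u\|\qquad(u\in\mathcal G). \tag{4}$$

Indeed, (A1) gives $\|u\|_P^2\asymp\int u^2\le\|u\|^2$. Conversely, $\|u_l\|_2^2\asymp\operatorname{Var}_{\nu_l}(u_l)\asymp\operatorname{Var}_{\rm Leb}(u_l)\le\int u^2$, because the components are independent under Lebesgue measure. The triangle inequality then bounds the intercept. The second bound is the equivalence of norms on polynomials of fixed degree, rescaled to an interval of length $1/K$.

Second, for a centered spline $\varphi$, let $\Lambda\varphi$ be the centered linear function with slope $\varphi'(0)$. Then $\varphi-\Lambda\varphi$ vanishes somewhere, and its derivative is bounded by $\|\varphi''\|_2$. Hence

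$$\|\varphi-\Lambda\varphi\|_2\le\|\varphi''\|_2. \tag{5}$$

Third, a function in $C^r[0,1]$ is uniformly within $O(K^{-r})$ of a spline of any fixed degree at least $r-1$ on our knots [15, Chapter XII]. Centering at most doubles the error. So there is $f^*\in\mathcal G$ with intercept $\mu_0$ such that

$$\|f_l^*-\eta_l\|_\infty\le C\rho_n\quad(l\le d_1),\qquad f_l^*=\eta_l\quad(l>d_1). \tag{6}$$

We work in the compact ball $\mathcal B=\{f\in\mathcal G:\|f-f^*\|\le1/K\}$. The only probabilistic input is the usual Gram matrix estimate (compare [16]), combined with a Marcinkiewicz–Zygmund truncation.

**Lemma 1.** *Under (A1)–(A4), $\sup_{\|h\|_P=1}|\mathbb P_nh^{\mathrm T}e|=O_p(\rho_n)$. Moreover, w.h.p., uniformly in $h\in\mathcal H$ and $u\in\mathcal G$,*

$$\|h\|_n\asymp\|h^{\mathrm T}e\|_n\asymp\|h\|_P,\qquad \|u\|_n\asymp\|u\|.$$

**Proof.** Let the columns of $H$ form a $\|\cdot\|_P$-orthonormal basis of $\mathcal H$. By (A4) its operator norm is at most $C\sqrt K$. It has $m$ rows, so $|H|^2\le CK$. Thus $E|\mathbb P_nH^{\mathrm T}e|^2=E|H^{\mathrm T}e|^2/n\le CK/n$, which is the first claim.

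Let $Z$ be $H^{\mathrm T}H$ or $H^{\mathrm T}ee^{\mathrm T}H$. Then $|Z|\le CK\xi$, where $\xi=1+|e|^2$. For $\kappa=1+1/(2r)$ we have $E\xi^\kappa<\infty$ and $K^\kappa\asymp n^{\kappa-1}$. Split $Z$ according to whether $\xi\le T:=\epsilon n/K$. Bounding the first part by its variance and the second by its mean gives

$$
\begin{aligned}
E|\mathbb P_nZ-EZ|&\le CK\big\{n^{-1}E\xi^21(\xi\le T)\big\}^{1/2}+CK\,E\xi1(\xi>T)\\
&\le C\epsilon^{1-\kappa/2}+C\epsilon^{1-\kappa}E\xi^\kappa1(\xi>T).
\end{aligned}
$$

Letting $n\to\infty$ and then $\epsilon\to0$ shows that the left side tends to zero. By (A2) and (A4), the eigenvalues of $EZ$ are bounded away from zero and infinity, so w.h.p. the same holds for $\mathbb P_nZ$. For the claim about $u$, take $h=A^{-1}u$ and use (4). □

**Lemma 2.** *Under (A1)–(A4) there is $\Delta=O_p(\rho_n)$ such that w.h.p., for all $f,\tilde f\in\mathcal B$,*

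$$\text{(i) } R(f^*)\le C\Delta,\qquad \text{(ii) } \|f-f^*\|\le C\{R(f)+\Delta\},\qquad \text{(iii) } |R(f)-R(\tilde f)|\le C\|f-\tilde f\|.$$

**Proof.** For $\|h\|_P=1$, write the ratio in (3) as $N_h(f)/D_h(f)$, and put $\Delta=\sup_h|N_h(f^*)|$. Lemma 1 and (6) give $\Delta=O_p(\rho_n)$. Work on the event where $\Delta\le1/K$ and the equivalences of Lemma 1 hold.

On $\mathcal B$, (4) and (6) give $\|f-\eta\|_\infty\le C/\sqrt K$. So $D_h(f)$ is within $C/\sqrt K$ of $\|h^{\mathrm T}e\|_n$, and $D_h(f)\asymp1$ uniformly. This proves (i).

For (ii), suppose $u=f^*-f\ne0$ and take $h=A^{-1}u/\|A^{-1}u\|_P$. Then

$$C^{-1}\|u\|\le\mathbb P_nh^{\mathrm T}u=N_h(f)-N_h(f^*)\le CR(f)+\Delta.$$

For (iii), every $u\in\mathcal G$ satisfies $|\mathbb P_nh^{\mathrm T}u|\le C\|u\|$ and $\|h^{\mathrm T}u\|_n\le C\|u\|_\infty\le C\sqrt K\|u\|$. So $N_h$ is $C$-Lipschitz, $D_h$ is $C\sqrt K$-Lipschitz, and $|N_h|\le C/K$ on $\mathcal B$. Since $D_h$ is bounded below, every ratio $N_h/D_h$ is Lipschitz on $\mathcal B$ with constant $C+C\sqrt K/K$. So is their supremum. □

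**Proof of Theorem 1.** Uniformly over $f\in\mathcal B$, we have $\|f_l-\eta_l\|_2\to0$. Hence for large $n$ the norms $\|f_l\|_2$, $l\le s$, are bounded away from zero. So are the norms $\|f_l''\|_2$, $l\le d_1$, by (5), because these $\eta_l$ lie at a positive distance from the linear functions. The corresponding penalties are therefore constant on $\mathcal B$, and there

$$L_n(f)/n=R(f)^2+J(f)+\text{const},\qquad J(f)=\sum_{l>s}p_{\lambda_1}(\|f_l\|_2)+\sum_{l>d_1}p_{\lambda_2}(\|f_l''\|_2).$$

By Lemma 2(iii), w.h.p. $L_n$ is continuous on $\mathcal B$. Let $\hat f$ be any minimizer over $\mathcal B$. Since $J(f^*)=0$, comparison with $f^*$ gives

$$R(\hat f)^2+J(\hat f)\le R(f^*)^2\le C\Delta^2. \tag{7}$$

Lemma 2(ii) now yields $\|\hat f-f^*\|\le C\Delta=o_p(1/K)$. So w.h.p. $\hat f$ is interior to $\mathcal B$, and is a local minimizer in $\mathcal G$. Finally, $|\hat\mu-\mu_0|\le C\Delta$, and $\|\hat f_l-\eta_l\|_n\le C\Delta+C\rho_n$ by Lemma 1 and (6). □

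**Proof of Theorem 2.** We have just seen that $\hat f_l$ is nonzero for $l\le s$ and nonlinear for $l\le d_1$. It remains to show that w.h.p.

$$t:=\sum_{l>s}\|\hat f_l\|_2+\sum_{l>d_1}\|\hat f_l''\|_2=0.$$

Put $\lambda=\min(\lambda_1,\lambda_2)$, so that $\Delta=o_p(\lambda)$. By (7), w.h.p. $J(\hat f)<\lambda^2$. Every term of $J(\hat f)$ then lies on the linear part of its penalty. Thus $\lambda t\le J(\hat f)\le C\Delta^2$, and w.h.p. $t\le\Delta$.

Form $\bar f$ from $\hat f$ by deleting $\hat f_l$ for $l>s$ and replacing $\hat f_l$ by $\Lambda\hat f_l$ for $d_1<l\le s$. Then $J(\bar f)=0$. By (5), $\|\bar f-\hat f\|\le t$, so w.h.p. $\bar f\in\mathcal B$. Comparison with $\bar f$, followed by Lemma 2(iii) and (7), gives

$$\lambda t\le J(\hat f)\le R(\bar f)^2-R(\hat f)^2\le Ct\{2R(\hat f)+Ct\}\le C\Delta\,t.$$

Since w.h.p. $C\Delta<\lambda$, this forces $t=0$. □

The proof of the main result is now complete. What follows concerns only the sharpness of its conditions.

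**Remark.** Suppose the last part of (A2) is replaced by the conditional bound $E(|e|^{2+\delta}\mid X)\le C$, for any $\delta>0$. Then a)–c) still hold, for a local minimizer with error $O_p(\sqrt K\rho_n)$.

To see this, note that $E(h^{\mathrm T}e)^21(|e|>T)\le CT^{-\delta}\|h\|_P^2$. The matrix estimate of Lemma 1, applied to $e1(|e|\le T)$ with a large fixed $T$, therefore gives all its equivalences except the upper bound on $\|h^{\mathrm T}e\|_n$. By (A4), that bound holds w.h.p. with an extra factor $\sqrt K$. It is used only in Lemma 2(ii), and $\sqrt K\rho_n=o(1/K)$ still keeps $\hat f$ and $\bar f$ inside $\mathcal B$.

**Proof of Proposition 1.** Identify a spline $u$ with the vector $(u(U_i))_{i\le n}$, and multiply vectors coordinatewise. The Gram matrix estimate of Lemma 1, applied to a spline basis at $U$, needs no condition on $e$. It gives, w.h.p. and for all $u$,

$$|u|^2\asymp n\|u\|_2^2,\qquad \max_iu_i^2\le C(K/n)|u|^2. \tag{8}$$

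Also, w.h.p. $b_i\le\exp(-K)$ whenever $V_i\le1/K$. In Model II the probability of an exception is at most $2nK^{-1-\gamma}\to0$.

Let $\Pi_0,\Pi_1,\Pi_2$ be the orthogonal projections onto the spaces $\{u\}$, $\{u\alpha\}$, $\{u\beta\}$, where $u$ ranges over $\mathcal G$. By (8) and $1\le\alpha_i^2\le2$, the diagonal entries of $\Pi_0$ and $\Pi_1$ are at most $CK/n$. Averaging over the signs, as in [10], gives for $j<k$

$$E_{\sigma,\tau}|\Pi_j\Pi_k|^2=\sum_i(\Pi_j)_{ii}(\Pi_k)_{ii}\le CK^2/n.$$

Hence $\theta:=\max_{j<k}|\Pi_j\Pi_k|=O_p(K/\sqrt n)$.

Put $u_\pm(x)=\{u(x)\pm u(1-x)\}/2$. The projection form of the QIF reads

$$Q_n(f)=\max_{u\in\mathcal G}\{2\langle\mathbf 1,z\rangle-|z|^2\},\qquad z=u_+(\alpha-f_+)+u_-(\beta-f_-). \tag{9}$$

Take $f=c$ with $|c|\le K/\sqrt n$. All bounds below are uniform in $c$. The three terms of $z=-cu_++u_+\alpha+u_-\beta$ lie in the three spaces above. When $\theta\le1/4$, each has length at most $2|z|$, so the map $u\mapsto z$ is injective. Fix the maximizing $u$ and put $v=u_-$. Since $z$ is the projection of $\mathbf 1$,

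$$|z|^2=\langle\mathbf 1,z\rangle\le2\sqrt n\,(|c|+2\theta)|z|,\qquad\text{so}\qquad |z|=O_p(K).$$

By injectivity, the maximand in (9) is a strictly concave quadratic, and we may differentiate at its maximizer. The derivative of $Q_n(c+tv)$ at $t=0$ is $-2\sum_i(1-z_i)v_i^2$. By (8),

$$\sum_i|z_i|v_i^2\le C\sqrt{K/n}\,|z|\,|v|^2=o_p(1)|v|^2,$$

so w.h.p. this derivative is at most $-|v|^2$. The spline $v$ is centered, and rescaling gives $\|v''\|_2\le CK^2\|v\|_2$. The right derivative of the penalty is therefore at most $C\sqrt nK^2|v|$. If $c$ is a local minimizer, it follows that $|v|\le C\sqrt nK^2$.

Let $w$ be the odd part, about $1/2$, of $(1/K-x)_+^p$, where $p$ is the spline degree. Put $\zeta=w\beta/|w\beta|$. This unit vector is supported on $\{i:V_i\le1/K\}$ and belongs to the space onto which $\mathbf 1$ is projected. Thus, outside an event of probability $o(1)$, local minimality of any such $c$ implies

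$$|\langle\mathbf 1,\zeta\rangle|=|\langle z,\zeta\rangle|\le4\theta|z|+\exp(-K)|v|\le O_p(K^2/\sqrt n)+o(1)=o_p(1),$$

where the last step uses $r\ge2$.

However, given all $(U_i,b_i)$, the quantity $\langle\mathbf 1,\zeta\rangle$ is a weighted sum of independent signs, with second moment 1 and fourth moment at most 3. The Paley–Zygmund inequality gives it absolute value at least $1/2$ with conditional probability at least $(3/4)^2/3=3/16$. This proves the proposition. □
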